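# Lower Bounds and Approximation Schemes for Counting the Repairs That Falsify a Self-Join-Free Query

Claude

*Autonomous unpublished manuscript*

## Abstract

A repair of a database that violates its primary keys keeps one fact from each block of key-equal facts. For large classes of queries, Wijsen showed that the existence of a falsifying repair can be decided in polynomial time. We ask how far such results can be strengthened to approximate counting of the falsifying repairs. We consider Boolean conjunctive queries without self-join, of any arity and with composite keys, and introduce *crossings*, which are weak or strong. If a query has a strong crossing, then counting its falsifying repairs has no fully polynomial randomized approximation scheme (FPRAS), unless counting independent sets in bipartite graphs has one. If all crossings are weak and *simple* (a condition on keys), then an FPRAS exists. The dichotomy is complete for queries in which no nontrivial key dependency follows from the others. In particular, Wijsen's cycle queries have an FPRAS, while a two-atom query with a certain first-order rewriting has none unless NP = RP.

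## 1 Introduction

The problem CERTAINTY$(q)$ asks whether all repairs of a given database satisfy the Boolean query $q$. When they do not, one may want to know how many counterexamples there are, or to see a random one. We write $\sharp\mathrm{FALSE}(q)$ for the problem of counting the repairs that falsify $q$. Throughout, queries are fixed, conjunctive, and without self-join.

Wijsen [1] proved that CERTAINTY$(q)$ is tractable for acyclic queries whose attack cycles are weak and terminal. He proved the same for the cycle queries

$$\mathsf C(k)=\{R_1(\underline{x_1},x_2),\dots,R_k(\underline{x_k},x_1)\},\qquad \mathsf{AC}(k)=\mathsf C(k)\cup\{S_k(\underline{x_1,\dots,x_k})\}.$$

He also showed that exact probabilistic evaluation cannot explain these results, because it is ♯P-hard whenever CERTAINTY$(q)$ is not first-order expressible.

Exactness is more than one needs, since an FPRAS for $\sharp\mathrm{FALSE}(q)$ already distinguishes zero from nonzero. We study which tractability results can be strengthened in this way. Our contributions are as follows.

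1. If $q$ has a strong crossing, then $\sharp\mathrm{FALSE}(q)$ has no FPRAS unless ♯BIS, the problem of counting independent sets in bipartite graphs, has one (Theorem 1). Under this assumption, the theorem of [1] on weak terminal cycles does not extend to approximate counting.
2. If all crossings of $q$ are weak and simple, then $\sharp\mathrm{FALSE}(q)$ has an FPRAS (Theorem 2). This covers $\mathsf C(k)$ and $\mathsf{AC}(k)$ for every $k$.
3. If no nontrivial key dependency of $q$ is implied by the others, then simplicity is not needed, and we obtain an effective dichotomy (Corollary 1).

The frontier is sensitive to small changes. For a constant $a$, consider

$$q_1=\{R(\underline x,y),S(\underline y,a)\},\qquad q_2=\{R(\underline x,y),S(\underline y,z,a)\}.$$

Both have a certain first-order rewriting. The first has an FPRAS. The second differs only by an attribute that is used nowhere else, and has no FPRAS unless NP = RP.

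Section 2 discusses related work, and Section 3 fixes notation. Section 4 introduces crossings. Sections 5 and 6 prove the lower and upper bounds, and Section 7 describes the case left open. The proofs of two probabilistic lemmas are in the Appendix.

## 2 More Related Work

Koutris and Wijsen [2] completed the classification begun in [1]: CERTAINTY$(q)$ is first-order expressible, L-complete, or coNP-complete. Exact counting of repairs was classified by Maslowski and Wijsen [3], and exact probabilistic evaluation by Dalvi, Ré, and Suciu [4]. The number of *satisfying* repairs always has an FPRAS [5], also for some more general functional dependencies [6]. This gives no relative approximation of the number of falsifying repairs, which may be an exponentially small fraction of all repairs. The use of ♯BIS as a benchmark for hardness goes back to [7].

Our exclusive families are the extremal instances of Guo, Jerrum, and Liu [8]. Their sampler can take exponential time, although it is efficient for bicircular matroids [9], which are closely related to $\mathsf C(2)$.

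Lemma 6 is closest to the recent approximation schemes for common bases of two matroids [10, 11]. It replaces a partition matroid by an exclusive family whose members need not be independent. We claim no novelty for the partition case, or for the general plan of transporting reweighted defects, which descends from [12]. We also use the Lorentzian signature of matroids [13], a monotonicity property from the theory of the local lemma [14], field dynamics and its analysis by localization [15], and a discrete Bochner identity [16]. We prove the forms that we need.

## 3 Preliminaries

**Queries.** Primary key positions are underlined. For an atom $F$, let $\mathrm{key}(F)$ be its set of key variables and $\mathrm{vars}(F)$ its set of variables. Each atom contributes the dependency $\mathrm{key}(F)\to\mathrm{vars}(F)$. We write $\mathrm{cl}(X)$ for the closure of $X$ under these dependencies, and call $X$ *closed* if $\mathrm{cl}(X)=X$. As in [1], $F^\boxplus=\mathrm{cl}(\mathrm{key}(F))$, and $F^+$ is the closure of $\mathrm{key}(F)$ under the dependencies of the atoms other than $F$.

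**Keyed atoms and padding.** Suppose that every non-key position of an atom holds a variable that occurs only once in $q$. Projecting these positions away does not change the fraction of falsifying repairs. We assume that this has been done, and call an atom *keyed* if it still has a non-key position.

A block of a keyed atom is *padded* by adding a key-equal fact with distinct fresh constants in its non-key positions. No embedding of $q$ uses this fact.

**Probabilities.** Let $\mathrm{fail}(q)$ be the probability that a uniformly random repair falsifies $q$. Approximating $\mathrm{fail}(q)$ is equivalent to approximating $\sharp\mathrm{FALSE}(q)$. As a tool, we also use *block-independent-disjoint* (BID) databases. There, each block independently contributes one fact or none to a random *world*, with given rational probabilities.

**Approximation.** An FPRAS returns, with probability at least $3/4$, an estimate with relative error at most $\varepsilon$, in time polynomial in the input and $1/\varepsilon$. We use three standard facts.

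- Taking medians makes the error probability exponentially small.
- An FPRAS for a class of instances closed under fixing the outcome of a block gives an approximate sampler [17].
- Polynomially many random choices with approximable weights, such as Metropolis steps, can be simulated within any inverse-polynomial total variation distance.

Our schemes call one another to a depth that depends only on $q$.

## 4 Crossings

An atom *meets* a set of variables if it contains one of them, and *misses* the set otherwise. Two sets *touch* if some atom meets both. Connectedness and components refer to the graph that joins variables occurring in a common atom. Connected sets are nonempty.

A set $U$ is *open* if every atom that meets $U$ has a key variable in $U$. Equivalently, its complement is closed. Unions and components of open sets are open.

**Definition 1.** A keyed atom $G$ is *redundant* if $\mathrm{vars}(G)\subseteq G^+$. A query is *irredundant* if every redundant atom has $\mathrm{vars}(G)=\mathrm{key}(G)$.

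The *class* of a keyed atom $G$ consists of the keyed atoms $H$ with $H^\boxplus=G^\boxplus$. The class is *simple* if the variables common to all its keys have closure $G^\boxplus$.

**Definition 2.** A *crossing* $(U,W,F,G)$ consists of touching connected sets $U,W$ and keyed atoms $F,G$ such that

1. $U$ and $U\cup W$ are open;
2. $F$ meets $U$, and $\mathrm{key}(F)\cap W=\emptyset$; and
3. $G$ meets $W$ and misses $U$.

It is *strong* if at least one of the following holds:

- (a) $W$ is open;
- (b) $G$ is not redundant;
- (c) $G$ meets an open set that does not touch $U$.

Otherwise it is *weak*. It is *simple* if the class of $G$ is simple.

**Example 1.** In $\mathsf C(k)$ and $\mathsf{AC}(k)$, every nonempty open set contains all variables. These queries therefore have no crossing.

**Example 2.** Both $q_1$ and $q_2$ have a crossing with $U=\{x\}$ and $W=\{y\}$. In $q_1$ it is the only crossing, and it is weak and simple. In $q_2$ it is strong by (b), and $W$ is not open.

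**Example 3.** The query of [1, Figure 4] has only weak terminal attack cycles. It has a crossing that is strong by (a): take $U=\{x\}$, $W=\{y\}$, and its $R_1$- and $R_5$-atoms.

## 5 Intractability

**Theorem 1.** *Let $q$ be a Boolean conjunctive query without self-join that has a strong crossing $(U,W,F,G)$. If $\sharp\mathrm{FALSE}(q)$ has an FPRAS, then so has ♯BIS. If, in addition, $W$ is not open, then* NP = RP.

**Proof.** Since NP = RP yields an FPRAS for ♯BIS [7], it suffices to prove the first conclusion when $W$ is open and the second when it is not.

We use valuations with tuple values, as in the proof of [1, Theorem 2]. Let $J$ be an empty or connected set of variables, chosen below. A triple $(e,v,j)$ defines a valuation: the value of a variable records $e$ if the variable is in $U$, records $v$ if it is in $W$, records $j$ if it is in $J$, and records nothing else.

Given a set of triples, our database is the union of the images of $q$ under their valuations, with some blocks padded. By connectedness, each embedding of $q$ uses a single $e$, a single $v$, and, if $J\ne\emptyset$, a single $j$. Since $U$ and $W$ touch, the pair $(e,v)$ occurs in a listed triple.

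**Case $W$ is open.** Take $J=\emptyset$, and let $(e,v)$ range over the edges of a bipartite graph with $n$ vertices, none isolated. All blocks are singletons, because $U$ and $W$ are open. The atom $F$ misses $W$, so it has one fact for each left vertex. Likewise, $G$ has one fact for each right vertex. Pad each of these blocks once. The falsifying repairs are then in bijection with the independent sets.

From now on, assume that $W$ is not open. A *choice atom* is an atom that meets $W$ but has no key variable in $W$. There are $m\ge1$ choice atoms, and each has a key variable in $U$. The atom $G$ is not among them. Put

$$p=2^{-m},\qquad \beta=\frac{1-2p}{(1-p)^2}\in[0,1).$$

Under (c), let $J$ be a connected open set that $G$ meets and that does not touch $U$. Otherwise (b) holds, and we let $J$ be a component of $\mathrm{vars}(q)\setminus(G^+\cup U)$ that $G$ meets. In both situations, every atom other than $G$ that meets $J$ has a key variable in $J\cup U$.

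**Case $J$ does not touch $U$.** Take a cubic graph with $n$ vertices, and make $K$ copies of each edge. List the triples $(e,v,j)$ in which $e$ is an edge copy, $v$ is an endpoint of $e$, and $1\le j\le M$.

Each choice atom has, for each $e$, a block of two facts, one per endpoint. Apart from these and the $G$-blocks, all blocks are singletons. Pad every $G$-block once.

Call $v$ *active* if the repair keeps one of its $M$ original $G$-facts. Vertices are active independently. The odds are $\lambda=M$ if $\mathrm{key}(G)\cap J=\emptyset$, and $\lambda=2^M-1$ otherwise.

The query holds exactly when, for some $e$, all choice atoms select the same active endpoint. Given the active set $I$, it therefore fails with probability $\prod_e(1-p|e\cap I|)$. Hence

$$(1+\lambda)^n\,\mathrm{fail}(q)=\sum_I \kappa^{|I|}\beta^{K\,\mathrm e(I)},\qquad \kappa=\lambda(1-p)^{3K},$$

where $\mathrm e(I)$ counts the edges inside $I$.

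For any constant $\Delta\ge2$, choose constants $K$ and $M$ with $\beta^K\le1/(3\Delta)$ and $\Delta\le\kappa\le3\Delta$. Let $s$ be the independence number. Since $|I|-\mathrm e(I)\le s$, the sum lies between $\kappa^s$ and $2^n\kappa^s$. An FPRAS thus determines $s$ within $O(n/\log\Delta)$. As $s\ge n/4$, it approximates $s$ within any constant ratio. This problem is APX-hard on cubic graphs [18], so NP ⊆ BPP, which implies NP = RP.

**Case $J$ touches $U$.** Here $J$ was obtained from (b), so $\mathrm{key}(G)\cap J=\emptyset$. Take a graph with $n$ vertices, none isolated, and edge set $E$. For each edge and each color $j\in\{1,2,3\}$, create $K$ identifiers $e$, and list $(e,v,j)$ for both endpoints $v$.

An atom that meets both $U$ and $J$ forces every embedding to use the color of its identifier. The atom $G$ has one block per vertex, which selects a color. Each choice atom has one block of two facts per identifier. All other blocks are singletons.

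For one copy of an edge, the three identifiers together contribute the factor $1-2p$ if the edge is monochromatic, and $(1-p)^2$ otherwise. Thus

$$\mathrm{fail}(q)=3^{-n}(1-p)^{2K|E|}\sum_{\text{colorings}}\beta^{K\cdot\#\text{monochromatic edges}}.$$

The sum is at least $1$ if the graph is 3-colorable, and at most $3^n\beta^K$ otherwise. For a suitable $K=O(n)$, an FPRAS distinguishes the two cases. □

## 6 Tractability

**Theorem 2.** *Let $q$ be a Boolean conjunctive query without self-join and without strong crossing. If all crossings of $q$ are simple, or if $q$ is irredundant, then $\sharp\mathrm{FALSE}(q)$ has an FPRAS.*

Since crossings can be enumerated, Theorems 1 and 2 give the following.

**Corollary 1.** *Assume that ♯BIS has no FPRAS. For irredundant queries $q$ without self-join, $\sharp\mathrm{FALSE}(q)$ has an FPRAS if and only if $q$ has no strong crossing. This condition is decidable.*

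We first treat queries in which every key determines all variables. We then add levels of redundant atoms, and finally reduce the general case to these.

### 6.1 Keys That Determine All Variables

An *exclusive family* in a BID database is a family $\mathcal E$ of nonempty consistent sets of facts, called *patterns*, such that distinct patterns with a consistent union are disjoint. Let $\Gamma$ be the set of patterns contained in the random world. For $\alpha\in[0,1]^{\mathcal E}$, put

$$Z(\alpha)=\mathbb E\prod_{e\in\Gamma}\alpha_e.$$

A class of explicitly listed families is *approximable* if $Z(\alpha)$ has an FPRAS, with $\alpha$ and the fact probabilities part of the input.

**Lemma 1.** *Let $\mathcal E$ be an exclusive family.*

1. *If $Z(\alpha)>0$ and worlds are reweighted by $\prod_{e\in\Gamma}\alpha_e$, then the events $e\in\Gamma$ have pairwise nonpositive covariances.*
2. *Let $\mathcal F_0,\mathcal F_1,\mathcal F_2\subseteq\mathcal E$ be disjoint. Given $\Gamma\cap\mathcal F_0=\emptyset$, the events $\Gamma\cap\mathcal F_1=\emptyset$ and $\Gamma\cap\mathcal F_2=\emptyset$ have nonpositive covariance.*

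If events $A_r$ have pairwise nonpositive covariances, then for all real $a_r$,

$$\operatorname{Var}\sum_r a_r1_{A_r}\le2\sum_r\operatorname{Var}(a_r1_{A_r}).\tag{1}$$

Indeed, after adding $\operatorname{Var}\sum_r|a_r|1_{A_r}$ to the left side, all cross terms are nonpositive.

**Lemma 2.** *Fix $k\ge2$ and an approximable class. Suppose that the patterns are the arcs of a directed multigraph without cycles shorter than $k$, and that no world contains two arcs with the same tail. Let weights $\alpha_C\in[0,1]$ be given for the cycles of length $k$, and let $\alpha_C=1$ for longer cycles. Then $\mathbb E\prod_{C\subseteq\Gamma}\alpha_C$ has an FPRAS.*

**Lemma 3.** *Let $q=q_{\rm low}\cup q_{\rm top}$, where $q_{\rm top}\neq\emptyset$ and $F^\boxplus=\mathrm{vars}(q)$ for all $F\in q_{\rm top}$. The probability that $q$ is false has an FPRAS on BID databases in which all facts of $q_{\rm low}$ have probability $1$.*

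**Proof.** For $g\subseteq q_{\rm top}$, let $X_g$ be the closure of $\mathrm{vars}(g)$ under the dependencies of $q_{\rm low}$. Call $g$ *tight* if each of its keys determines $X_g$ using the dependencies of $g\cup q_{\rm low}$.

Consider the valuations $\theta$ of $X_g$ that map into the database both $g$ and the atoms of $q_{\rm low}$ whose variables lie in $X_g$. If $g$ is tight, the sets $\theta(g)$ form an exclusive family, and $\theta(g)$ determines $\theta$.

We maintain a partition of $q_{\rm top}$ into tight groups with approximable families. Initially the groups are singletons, for which $Z$ is a product over blocks.

Suppose there are several groups. For each group $g$, some atom of another group has its key in $X_g$. This is clear if $X_g=\mathrm{vars}(q)$, and otherwise holds because $X_g$ is not closed. We thus find distinct groups $g_1,\dots,g_k$, with $k\ge2$, and atoms $F_i\in g_i$ such that $\mathrm{key}(F_{i+1})\subseteq X_{g_i}$, with indices modulo $k$. Their union $g$ is tight.

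View $\theta(g_i)$ as an arc from $(i,\theta|_{\mathrm{key}(F_i)})$ to $(i+1,\theta|_{\mathrm{key}(F_{i+1})})$. The groups use disjoint relations, so the arcs form an approximable exclusive family. Two arcs in one world with the same tail share a fact and hence coincide. All cycle lengths are multiples of $k$.

Distinct patterns of $g$ are distinct cycles of length $k$. Giving weight $1$ to all other cycles, Lemma 2 shows that the family of $g$ is approximable. When one group remains, the required probability is $Z(0)$. □

### 6.2 Levels of Redundant Atoms

The next lemma uses the uniformity of repairs in an essential way.

**Lemma 4.** *Let $q=Q_1\cup\dots\cup Q_h\cup q_{\rm top}$, with $q_{\rm top}$ as in Lemma 3. Suppose each $Q_i$ is a simple class of redundant atoms with key closure $X_i$, where $X_1\subsetneq\dots\subsetneq X_h\subsetneq\mathrm{vars}(q)$. Let the relations of the $Q_i$ be repaired uniformly, and let those of $q_{\rm top}$ be BID. Then the probability that $q$ is false has an FPRAS.*

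**Proof.** For $h=0$ this is Lemma 3, so let $h\ge1$.

A *node* of level $i$ is a valuation $\theta$ of $X_i$ that maps $Q_1\cup\dots\cup Q_i$ into the database. Its *parent* is its restriction to $X_{i-1}$, where $X_0=\emptyset$. It is *live* if its image lies in the repair. Let $p(\theta)$ be the probability that the repair contains $\theta(Q_i)$.

Nodes of level $h$ are *leaves*. A leaf is *hit* if some extension of it maps $q_{\rm top}$ into the world. Thus $q$ is false exactly when no live leaf is hit.

Group the nodes of level $i$ into *urns* according to their values on the variables common to all keys of $Q_i$. Different urns use disjoint blocks. A set of nodes is *compatible* if the union of their images is consistent. In particular, a set is compatible if it is closed under parents and has at most one node per urn.

**Sublemma 1.** *Fix a compatible set of nodes of level $i-1$, and call their children in a given urn the candidates. No repair contains $\theta(Q_i)$ for two different candidates $\theta$. Moreover, $\sum p(\theta)\le1/2$, unless there is a single candidate and it has $p(\theta)=1$.*

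*Proof.* Say that two valuations *clash* at an atom if they map it to distinct key-equal facts. By simplicity, two distinct candidates clash at some $G\in Q_i$. Since $G$ is redundant, they also clash at a second atom. That atom is in $Q_i$, because their parents are compatible.

Order the atoms. From each $\theta(Q_i)$, remove the first fact whose block is not a singleton. Such a fact exists outside the stated exception. For any two candidates, the later of their two clashes survives. The reduced sets are therefore still mutually exclusive, and each has probability at least $2p(\theta)$. ⊣

A node is *sure* if it and all its ancestors have $p=1$. A *root* is a node that is not sure but has a sure parent.

We generate the live nodes in two steps. First, level by level, each urn picks at most one node whose parent has been picked, the empty valuation counting as picked. It picks $\theta$ with probability $2p(\theta)$ if $\theta$ is a root, and with probability $p(\theta)$ otherwise. Sublemma 1 makes this possible. For a root $r$, let $T_r$ consist of the picked nodes among $r$ and its descendants; it may be empty.

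Second, every root tosses a fair coin. The sure nodes, together with the trees $T_r$ whose coins show heads, have the same distribution as the live nodes.

Let the *state* be $\Lambda=\{(r,T_r): r\text{ shows heads}\}$. Assume that $q$ can be false. For $0<t\le1$, put

$$\mu_t(\Lambda)\ \propto\ t^{|\Lambda|}\Pr[\text{the state is }\Lambda\text{ and no live leaf is hit}].$$

The support of $\mu_t$ is closed under subsets.

**Sublemma 2.** *For $t<1$ and every function $g$,*

$$(1-t)\operatorname{Var}_{\mu_t}g\ \le\ \mathcal D(g):=\mathbb E_{\mu_t}\sum_{\tau\in\Lambda}\big(g(\Lambda)-g(\Lambda-\tau)\big)^2.$$

*Proof.* Fix $\Lambda$ in the support. Condition on this state and on no live leaf being hit. For roots $r$ not occurring in $\Lambda$, and arbitrary real numbers $a_\tau$, put

$$Y_r=a_{(r,T_r)}\cdot1[\text{no leaf in }T_r\text{ is hit}].$$

We first show that

$$\operatorname{Var}\sum_rY_r\le2\sum_r\operatorname{Var}Y_r.\tag{2}$$

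Under the conditioning, the picks remain independent of the top relations. Given all picks, the picked leaves are compatible. The images of $q_{\rm top}$ under their extensions therefore form an exclusive family, in which each pattern belongs to one leaf. Lemma 1(2) and (1) give (2) for the variances conditional on the picks.

The conditional mean of $Y_r$ is a function $\phi_r(T_r)$. By the law of total variance, it remains to prove (2) for these functions.

For each urn, the state $\Lambda$ either prescribes the pick or excludes a fixed set of nodes. In the latter case, the remaining probabilities are divided by a constant that depends only on $\Lambda$ and the urn. So the conditioned picks can still be generated one urn at a time, and the law of the future growth of $T_r$ depends only on the part of $T_r$ built so far.

Consider the martingale increment of $\phi_r$ at one urn, given the earlier picks. It is constant outside the event $B_r$ that this urn adds a node to $T_r$. The events $B_r$ are disjoint. Write the increment as a constant, plus a multiple of $1_{B_r}$, plus a mean-zero function supported on $B_r$. These last functions are orthogonal to one another and to all the indicators $1_{B_{r'}}$. Hence (1) gives the required inequality for the increments. Summing over urns proves (2).

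Now take $a_\tau=g(\Lambda+\tau)-g(\Lambda)$, and put

$$b_\tau=\frac{\mu_t(\Lambda+\tau)}{\mu_t(\Lambda)},\qquad b_{\tau\tau'}=\frac{\mu_t(\Lambda+\tau+\tau')}{\mu_t(\Lambda)},$$

with value $0$ whenever a root would be repeated. Since the coins are fair, $b_{(r,T)}$ is $t$ times the conditional probability that $T_r=T$ and no leaf in $T$ is hit. The analogous statement holds for pairs, with $t^2$. By (2),

$$\sum_{\tau,\tau'}b_{\tau\tau'}a_\tau a_{\tau'}-\Big(\sum_\tau b_\tau a_\tau\Big)^2=t^2\Big(\operatorname{Var}\sum_rY_r-\sum_r\mathbb EY_r^2\Big)\le t\sum_\tau b_\tau a_\tau^2.\tag{3}$$

Let $\mathcal L$ generate the reversible process that adds $\tau$ at rate $b_\tau$ and removes each member at rate $1$. This process is irreducible, and its Dirichlet form is $\mathcal D(g)=\mathbb E_{\mu_t}\sum_\tau b_\tau a_\tau^2$. Put

$$s_{\tau\tau'}=g(\Lambda+\tau+\tau')-g(\Lambda+\tau)-g(\Lambda+\tau')+g(\Lambda).$$

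Expand $(\mathcal Lg)^2$, and index each term containing removals by the state after those removals. This gives

$$\mathbb E_{\mu_t}(\mathcal Lg)^2=\mathcal D(g)+\mathbb E_{\mu_t}\Big[\Big(\sum_\tau b_\tau a_\tau\Big)^2-\sum_{\tau,\tau'}b_{\tau\tau'}a_\tau a_{\tau'}+\sum_{\tau,\tau'}b_{\tau\tau'}s_{\tau\tau'}^2\Big].$$

By (3), this is at least $(1-t)\mathcal D(g)$. Every nonzero eigenvalue of $-\mathcal L$ is thus at least $1-t$. ⊣

We now construct, for $i=h+1,h,\dots,1$, an FPRAS for the instances whose levels below $i$ are consistent. The case $i=h+1$ is Lemma 3.

For the inductive step, let $I$ be the set of live roots of level $i$, and put

$$w(I)=\Pr[I]\cdot\Pr[q\text{ is false}\mid I].$$

The first factor is a product over urns. The second is approximable by induction, after replacing level $i$ by the facts of its sure nodes and of the nodes in $I$. Sublemma 1 gives $w(I-r)\ge w(I)$. If $w(\emptyset)=0$, we return $0$.

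Otherwise, let $N\ge2$ bound the number of roots at all levels, and take $t=1-1/N$. Then $\mu_t$ and $\mu_1$ agree within a factor $4$. Apply Sublemma 2 to functions of $I$. It shows that the lazy Metropolis chain for $w$, which toggles one root at a time, has spectral gap $\Omega(N^{-2})$. The state $\emptyset$ has stationary probability at least $2^{-N}$, so we can sample $I$ approximately in polynomial time.

Let $u$ be an urn of level $i$ that contains a root, and let $A$ be the event that $u$ has no live node. Then

$$\Pr[q\text{ is false}]=\frac{\Pr[A]\cdot\Pr[q\text{ is false}\mid A]}{\Pr[A\mid q\text{ is false}]}.$$

The denominator is at least $\Pr[A]\ge1/2$ and is estimated by sampling. The conditional probability in the numerator is the failure probability after deleting the blocks of $u$. We delete such urns one at a time until level $i$ has only sure nodes, and then apply the induction hypothesis. □

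### 6.3 Decomposing a Query

**Lemma 5.** *Let $q$ have a keyed atom and no strong crossing. Assume that $\mathrm{vars}(q)$ is connected, that every atom has a variable, and that $\mathrm{cl}(\emptyset)=\emptyset$. There are closed sets $\emptyset\ne X_1\subsetneq\dots\subsetneq X_{h+1}$, with $h\ge0$, such that:*

1. *for $i\le h$, the class $Q_i$ of keyed atoms with key closure $X_i$ is nonempty, and each of its atoms is the last component of a crossing, and hence redundant;*
2. *every other keyed atom $F$ satisfies $\mathrm{cl}(\mathrm{key}(F)\cap X_{h+1})=X_{h+1}$.*

**Proof.** Start with $X_0=\emptyset$. At step $i$, let $P$ be the set of keyed atoms outside $Q_1,\dots,Q_{i-1}$. We maintain that $P$ is nonempty, that its key closures contain $X_{i-1}$, and that its atoms all meet one component $O$ of $\mathrm{vars}(q)\setminus X_{i-1}$. Put

$$X_i=\bigcap_{F\in P}F^\boxplus.$$

We first show $X_i\cap O\ne\emptyset$. If no connected open subset of $O$ is missed by an atom of $P$, then $O\subseteq F^\boxplus$ for every $F\in P$.

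Otherwise, take a maximal such subset $U$, missed by $G\in P$, and a variable $u\in O\setminus U$ adjacent to $U$. Suppose $u\notin F^\boxplus$ for some $F\in P$. Let $W$ be the component of $u$ in $\mathrm{vars}(q)\setminus F^\boxplus$. By maximality, every atom of $P$ meets $U\cup W$. Then $(U,W,F,G)$ is a crossing with $W$ open, a contradiction. Hence $u\in X_i$.

If $\mathrm{cl}(\mathrm{key}(F)\cap X_i)=X_i$ for all $F\in P$, we stop with $h=i-1$. Otherwise, take $F\in P$ with

$$C=\mathrm{cl}(\mathrm{key}(F)\cap X_i)\subsetneq X_i.$$

Then $F$ meets a component $U$ of $\mathrm{vars}(q)\setminus X_i$. Let $O'$ be the component of $\mathrm{vars}(q)\setminus C$ containing $U$. The set $O'\cup C$ is closed and contains $\mathrm{key}(F)$, so $X_i\setminus C\subseteq O'$.

Let $G\in P$ miss $U$. Since $X_i\subseteq G^\boxplus$ and $O'$ is open, $G$ meets $O'$. Let $W$ be the component of $O'\setminus U$ that $G$ meets. Then $W$ touches $U$, the set $U\cup W$ is open, and $\mathrm{key}(F)\subseteq U\cup C$ is disjoint from $W$. So $(U,W,F,G)$ is a crossing.

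This crossing is weak. By (c), $G$ meets no other component of $\mathrm{vars}(q)\setminus X_i$, and hence $G^\boxplus=X_i$. Thus $Q_i$ consists exactly of the atoms of $P$ that miss $U$, and the invariant holds at step $i+1$ with component $U$.

Finally, $Q_i$ is nonempty. Otherwise $X_{i+1}=X_i$, contradicting $X_{i+1}\cap U\ne\emptyset$. □

**Proof of Theorem 2.** We use induction on the number of variables plus the number of atoms. Single ground atoms and queries without keyed atoms are evaluated exactly.

Suppose that $\mathrm{cl}(\emptyset)=\emptyset$ and that $q$ splits into two parts without common variables. Both parts inherit the hypotheses. Their failure probabilities $f,f'$ combine to $f+f'-ff'$, which preserves relative error.

In the remaining cases, choose a nonempty closed set $X$ as follows. If $\mathrm{cl}(\emptyset)\ne\emptyset$, let $X=\mathrm{cl}(\emptyset)$ and $h=0$. Otherwise, let $X=X_{h+1}$ from Lemma 5.

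The classes $Q_1,\dots,Q_h$ are simple. This is immediate if all crossings are simple. If $q$ is irredundant, all dependencies of these classes are trivial, so every key of $Q_i$ equals $X_i$.

Let the *core* consist of the keyed atoms whose variables lie in $X$, and let $q'$ consist of all other atoms. For every keyed $F\in q'$, the dependencies of the core imply

$$\mathrm{key}(F)\cap X\to X.\tag{4}$$

Let $\theta$ be a valuation of $X$ over the active domain. By (4), the keyed atoms of $\theta(q')$ have the same classes and the same redundancy as in $q$. Every crossing of $\theta(q')$ is a crossing of $q$, and a strong one remains strong. So $\theta(q')$ inherits the hypotheses. By induction, $\alpha_\theta=\mathrm{fail}(\theta(q'))$ is approximable, uniformly in the substituted constants.

Fix a repair of the core. By (4), distinct valuations $\theta$ that map the core into this repair differ on the key of every keyed atom of $q'$. Their queries $\theta(q')$ therefore depend on disjoint random blocks. Consequently,

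$$\mathrm{fail}(q)=\mathbb E\prod_{\theta:\ \theta(\text{core})\,\subseteq\,\text{repair}}\alpha_\theta.$$

This polynomial in the $\alpha_\theta$ has nonnegative coefficients and polynomially bounded degree. We may thus replace each $\alpha_\theta$ by a sufficiently accurate estimate in $[0,1]$.

Add to the core a new all-key atom on $X$, whose fact for $\theta$ has probability $1-\alpha_\theta$. The expectation becomes the probability that the enlarged core is false. Lemma 4 applies, with $q_{\rm top}$ consisting of the new atom and the core atoms outside $Q_1\cup\dots\cup Q_h$. □

## 7 Discussion

The two tractability theorems of [1] behave differently under approximate counting. The theorem on cycle queries extends, and by self-reduction one can also sample their falsifying repairs almost uniformly. The theorem on weak terminal cycles does not extend unless NP = RP, as $q_2$ already shows.

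Our classification is not complete for all queries without self-join. It leaves open the queries that are not irredundant, have no strong crossing, and have a weak crossing that is not simple. An example is

$$\{R(\underline x,y),\ S(\underline y,z),\ S'(\underline y,z),\ T(\underline z,y),\ T'(\underline z,y)\}.$$

Simplicity is used only in Lemma 4, to divide a level into independent urns.

**Conjecture 1.** *If a Boolean conjunctive query $q$ without self-join has no strong crossing, then $\sharp\mathrm{FALSE}(q)$ has an FPRAS.*

## Appendix: Proofs of Section 6

### Correlations

**Proof of Lemma 1.** Let $V(e)$ be the set of blocks that the pattern $e$ meets. For a set $B$ of blocks, let $\alpha^B$ be obtained from $\alpha$ by resetting to $1$ the weights of all patterns that meet $B$. We claim that if $\beta\le\alpha$ and $Z(\beta)>0$, then

$$Z(\alpha^B)/Z(\alpha)\le Z(\beta^B)/Z(\beta).\tag{5}$$

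We use induction on the number of blocks met by patterns with $\beta_e<1$. By telescoping, it suffices to treat $B=\{v\}$, where $v$ is such a block. At most one member of $\Gamma$ meets $v$, so

$$\frac{Z(\alpha)}{Z(\alpha^{\{v\}})}=1-\sum_{e:\,v\in V(e)}(1-\alpha_e)\Pr[e\in\Gamma]\,\frac{Z(\alpha^{V(e)})}{Z(\alpha^{\{v\}})}.$$

By the induction hypothesis, each summand is at most the corresponding summand for $\beta$. This proves (5).

After reweighting, $e\in\Gamma$ has probability $\alpha_e\Pr[e\in\Gamma]Z(\alpha^{V(e)})/Z(\alpha)$. Distinct patterns that share a block never occur together. For other pairs $e,e'$, apply (5) to $\alpha\le\alpha^{V(e')}$ with $B=V(e)$. This proves item 1.

For weights in $\{0,1\}$, (5) shows that forbidding more patterns cannot decrease the conditional probability of an unforbidden one. Item 2 follows by the chain rule over the members of $\mathcal F_1$. □

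### Independence in a matroid

Lemma 2 needs the following result.

**Lemma 6.** *Let $\mathcal E$ range over an approximable class, and let it carry a matroid whose rank is computable in polynomial time. Then $\Pr[\Gamma\text{ is independent}]$ has an FPRAS.*

**Proof.** Put $n=|\mathcal E|$, $\eta=2^{-L}$, and $f(J)=\eta^{|J|-\mathrm{rank}(J)}$, where $L$ is chosen later.

Add to each pattern $e$ a private fact, in its own block, with probability $p_e<1$. The family remains exclusive, and $\Gamma$ now refers to the enlarged patterns. If $\Pr[S\subseteq\Gamma]>0$, then also $\Pr[\Gamma=S]>0$. The latter probability is approximable: fix the facts of $S$, and use the weights $1-p_e$ outside $S$.

For functions on $2^{\mathcal E}$, let $D_e\phi(J)=\phi(J-e)$. Let $\circ$ be an extra index, with $D_\circ$ the identity. The $D_e$ are commuting idempotents. Put

$$x_l(J)=1[l\in J],\qquad \psi_l(J)=(1-x_l(J))f(J+l),\qquad \chi_N(J)=1[J\cap N=\emptyset].$$

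For disjoint $S,N\subseteq\mathcal E$ and an operator $H$, define

$$\langle H,\phi\rangle_{S,N}=\mathbb E\big[1[S\subseteq\Gamma]\,(H(\chi_N\phi))(\Gamma)\big].$$

**Sublemma 3.** *Let $l\notin S\cup N$, and let $H$ be a linear combination of the $D_e$ with $e\ne l$. Omitting subscripts, put $Y=\langle D_\circ,x_lD_lf\rangle$. If $\langle H,f\rangle+\rho Y=0$, then for every real $\tau$,*

$$\langle H^2,\psi_l\rangle+2\tau\langle H,x_lf\rangle\le(\tau^2+\rho^2)Y.$$

*Proof.* We may assume $\Pr[S\subseteq\Gamma]>0$. Conditioning on this event only changes fact probabilities.

Next, replace $\chi_Nf$ by the positive function $\xi^{|J\cap N|}f(J\setminus N)$, with $0<\xi<1$. The original statement follows as $\xi\to0$. To retain the hypothesis, adjust the coefficient of $D_\circ$; the adjustment tends to zero because $\langle D_\circ,f\rangle>0$. We write $f$ for the new function and drop $S,N$.

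This $f$ is positive and nonincreasing. For every $J$, the matrix $(f(J-a-b))_{a,b\in\mathcal E\cup\{\circ\}}$ has at most one positive eigenvalue. To see this, rescale its entries to

$$\frac{f(J)f(J-a-b)}{f(J-a)f(J-b)}.$$

The entry is $\eta$ if $a,b$ are equal or parallel nonloops of the dual of the matroid restricted to $J\setminus N$. It is $\xi$ if $a=b\in J\cap N$, and $1$ otherwise. The rescaled matrix is thus the all-ones matrix minus a positive semidefinite matrix.

A *slot* is a pattern other than $l$, the index $\circ$, or a block. In a given world, a pattern slot removes that pattern from $\Gamma$, and $\circ$ removes nothing. A block slot removes the member of $\Gamma$ that meets it, if there is one. Let $\Gamma_s$ and $\Gamma_{st}$ be the results of the removals by one and by two slots.

For a vector $(h,\tau,\rho)$, with $h$ indexed by slots, put $y=x_l(\Gamma)f(\Gamma-l)$ and

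$$\ell=\sum_sh_sf(\Gamma_s)+\rho y,\qquad \Phi=\sum_{s,t}h_sh_t\psi_l(\Gamma_{st})+2\tau\sum_sh_s(x_lf)(\Gamma_s)-(\tau^2+\rho^2)y.$$

We show that $\ell=0$ implies $\Phi\le0$ in every world.

**Case $l\notin\Gamma$.** Take the matrix above for $J=\Gamma+l$, and aggregate $h$ by the pattern removed. Then $\Phi$ is the quadratic form of this matrix. The equation $\ell=0$ says that, in this form, $h$ is orthogonal to the unit vector of $l$. That unit vector has positive square, so $\Phi\le0$.

**Case $l\in\Gamma$.** Let $a$ be the sum of $h_s$ over the slots that remove $l$. Let $d$ be the sum of $h_sf(\Gamma_s)$ over the other slots. Then $\ell=d+(a+\rho)y$ and $f(\Gamma)\le y$. Hence $\ell=0$ gives

$$\Phi=a^2f(\Gamma)+2ad+2\tau d-(\tau^2+\rho^2)y\le\frac{(ay+d)^2}{y}-\rho^2y=0.$$

The implication survives averaging over one block $v$ at a time. Let $\ell^b,\Phi^b$ be the current forms for outcome $b$ of $v$, and let $u$ be the unit vector of slot $v$. Since that slot erases the outcome of $v$, neither $\ell^b(u)>0$ nor the polarized form $\Phi^b(\cdot,u)$ depends on $b$. Also, $\Phi^b(u)\ge0$.

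Let $\omega$ be in the kernel of the average of the $\ell^b$, and put $c_b=-\ell^b(\omega)/\ell^b(u)$. The $c_b$ have mean zero, so

$$\mathbb E_b\Phi^b(\omega)\le\mathbb E_b\Phi^b(\omega+c_bu)\le0.$$

After averaging over all blocks, set $h=0$ on the block slots. ⊣

For $s\in\mathcal E\cup\{\circ\}$, define a measure on $2^{\mathcal E}$ by $\nu_s(g)=\mathbb E[(D_s(fg))(\Gamma)]$. Let $z_s>0$ be its mass. Thus $\nu_j$ is the measure $\nu_\circ$ for $p_j=0$. Write $J\sim J'$ if $1\le|J\triangle J'|\le3$.

**Sublemma 4.** *If $\pi\ge\sum_s\nu_s/z_s$, then for all $j\in\mathcal E$ and all $g$,*

$$\Big(\frac{\nu_\circ(g)}{z_\circ}-\frac{\nu_j(g)}{z_j}\Big)^2\le24n\sum_{J\sim J'}\min\{\pi(J),\pi(J')\}\,(g(J)-g(J'))^2,$$

*where the sum is over ordered pairs.*

*Proof.* We build a binary tree that decides the patterns other than $j$ in a fixed order. Its vertices are triples $(S,N,H)$ with $\langle H,f\rangle_{S,N}=0$. The initial vertex has $S=N=\emptyset$ and $H_0=D_\circ/z_\circ-D_j/z_j$. Deciding $l$ creates the children

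$$(S+l,\ N,\ H+cD_l)\qquad\text{and}\qquad(S,\ N+l,\ H+c(D_\circ-D_l)).$$

Here $c$ satisfies $\langle H,x_lf\rangle+cY=0$, with $Y$ as in Sublemma 3. If $Y=0$, then $S+l\subseteq\Gamma$ is impossible, and we take $c=0$.

Both $D_l$ and $D_\circ-D_l$ are idempotent, and $(D_\circ-D_l)((1-x_l)\phi)=-x_lD_l\phi$. It follows that, for every $\phi$ and $k\in\{1,2\}$, the values $\langle H^k,\phi\rangle$ at the children add up to the value at the parent. By the choice of $c$, both children have $\langle H,f\rangle=0$.

Apply Sublemma 3 with $\rho=0$ and $\tau=-c$, and sum over the vertices that decide $l$. This gives

$$\sum c^2Y\le-\mathbb E[H_0^2\psi_l]\le B_l:=\frac{2\,\mathbb E[D_j\psi_l]}{z_\circ z_j}.$$

Since $\psi_l\le f$, we have $z_\circ B_l\le2$. Put $Y_l=\mathbb E[x_lD_lf]$. If $Y_l>0$, apply Sublemma 3 with $S=N=\emptyset$, $H=D_\circ/z_\circ+D_j/z_j$, $\tau=0$, and $\rho=-2/Y_l$. It gives $Y_lB_l\le4$. As $z_l\le z_\circ+Y_l$, we obtain

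$$z_l\sum c^2Y\le6.\tag{6}$$

At a terminal vertex $a=(S,N,H)$, expand

$$\langle H,fg\rangle=\sum_sc_{a,s}\nu_{a,s}(g)$$

according to the terms of $H$. The $\nu_{a,s}$ are nonnegative measures; for $l\in N$, we move the sign of $D_\circ-D_l$ into the coefficient. They have three properties.

- Their supports consist of sets obtained from $S$ by removing at most one element and possibly adding $j$. Any two distinct such sets are adjacent.
- For each $s$, we have $\sum_a\nu_{a,s}\le2\nu_s$. For $s\in\{\circ,j\}$, the sum equals $\nu_s$.
- Below a vertex that decides $l$, the measures $\nu_{a,l}$ have total mass $2Y$ and coefficients $\pm c$.

Hence (6) yields $\sum_{a,s}z_sc_{a,s}^2\nu_{a,s}(1)\le2+12(n-1)\le12n$.

Let $J_a$ maximize $\pi$ over the supports at $a$. Since $\langle H,f\rangle=0$, the difference to be bounded equals $\sum_{a,s}c_{a,s}\nu_{a,s}(g-g(J_a))$. By Cauchy–Schwarz, its square is at most

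$$12n\sum_{a,s}\nu_{a,s}\big((g-g(J_a))^2\big)/z_s.$$

The claim follows because $\sum_{a,s}\nu_{a,s}/z_s\le2\pi$ and $\pi(J_a)\ge\pi(J)$ on the supports at $a$. ⊣

We now describe the algorithm. At stage $0$, all $p_e$ are zero, and every $\nu_s$ is the unit mass at $\emptyset$. Each later stage halves one number $1-p_j$, until all these numbers equal $2^{-L}$. A stage changes each $z_s$ by at most a factor $2$. Estimates from the preceding stage therefore provide values $\hat z$ within a factor $4$ of the new masses.

Let $\pi=\sum4\nu/\hat z$, where the sum ranges over the measures of the current and all earlier stages. Its mass $|\pi|$ is polynomially bounded, its values are approximable, and $\pi(\emptyset)\ge1$. Consider the lazy Metropolis chain for $\pi$ on the graph $\sim$, with Dirichlet form $\mathcal D$.

The measure $\nu_\circ$ of each stage is a convex combination of $\nu_\circ$ and one $\nu_j$ of the next stage. By Sublemma 4, the means of $g$ under any two of our normalized measures therefore differ by at most $\sqrt{\mathrm{poly}\cdot\mathcal D(g)}$.

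For a measure $\nu$ of mass $z$, put $\phi=\nu/(\hat z\pi)\in[0,1]$. Its stationary mean is $z/(\hat z|\pi|)$. Its stationary covariance with $g$ is this mean times $\nu(g)/z-\pi(g)/|\pi|$. Thus

$$\operatorname{Cov}(\phi,g)^2\le R\,\mathcal D(g)\quad\text{for all }g,$$

with $R$ polynomially bounded.

Expand the centered $\phi$ in an orthonormal eigenbasis, with coefficients $\phi_i$ and eigenvalues $\lambda_i\in[0,1]$. The last inequality gives $\phi_i=0$ when $\lambda_i=1$, and $\sum_{\lambda_i<1}\phi_i^2/(1-\lambda_i)\le R$. So the average of $\phi$ over $T$ stationary steps has variance at most $2R/T$. Starting at $\emptyset$ instead multiplies error probabilities by at most $|\pi|$.

By Chebyshev's inequality, polynomially many steps estimate all the numbers $z/(\hat z|\pi|)$ to the desired relative accuracy. The masses at stage $0$ are known, so we obtain $|\pi|$ and then every $z$.

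At the last stage, $z_\circ$ is within $(n+1)2^{-L}$ of the required probability. That probability is either zero or at least the reciprocal of the product of all input denominators. A polynomially large $L$ therefore suffices both to recognize zero and to obtain relative error $\varepsilon$. □

### Weighted cycles

**Proof of Lemma 2.** Let $n$ be the number of blocks. Multiply all fact probabilities by $1-2^{-L}$. This changes the answer by at most $n2^{-L}$, which is harmless for polynomially large $L$, as above. The empty world now has probability at least $2^{-Ln}$.

Identify a cycle with the union of its arcs. The consistent cycles form an exclusive family. Let $\mathcal C$ be the set of cycles in the world, and put

$$Z_\lambda=\mathbb E\prod_{C\in\mathcal C}\lambda\alpha_C\qquad(0\le\lambda\le1).$$

Let $\mu_\lambda$ be the correspondingly reweighted law of $\mathcal C$. We want $Z_1$.

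Outdegrees in a world are at most one, so its undirected cycles are directed cycles. Lemma 6, applied to the graphic matroid, therefore approximates $Z_0$.

**At most two cycles.** We first sample from $\mu_\lambda$ conditioned on $|\mathcal C|\le2$.

A *certificate* is a tuple of at most two walks of $k$ arcs. A walk has weight $\lambda\alpha_C$ if it is a cycle $C$, and weight $\lambda$ otherwise. The weight of a certificate is the product of the weights of its walks. It *certifies* a world if the world contains its walks, and each cycle of the world contains the first arc of one of them.

Lemma 6 approximates the probability that a given certificate certifies the world: fix the facts of its walks, and make their first arcs coloops of the matroid. By self-reduction, we can sample a certificate and a certified world, with probability proportional to the product of their weights.

Let $K(w)$ be the total weight of the certificates of a world $w$. It is zero if $w$ has more than two cycles. Otherwise it lies between $\prod_{C\in\mathcal C}\lambda\alpha_C$ and that product times the number of certificates, which is polynomial. Accepting with probability $\prod_{C\in\mathcal C}\lambda\alpha_C/K(w)$ gives the required sampler.

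**A chain for $\mu_\lambda$.** Release each cycle independently with probability $\delta$, and let $A$ be the set of cycles kept. Then resample $\mathcal C$ given $A$. The new cycles have law $\mu_{\lambda\delta}$ on the database without the blocks of $A$. This chain is reversible and has nonnegative eigenvalues. We show that its gap is at least $\delta^2$.

Give each cycle of $\mathcal C$ an independent uniform time in $[0,1]$. Let $A_\theta$ contain the cycles with time at most $\theta$, and put $v(\theta)=\mathbb E\operatorname{Var}(g\mid A_\theta)$. Given $A_\theta$, a new cycle $C$ arrives at rate $r_C/(1-\theta)$, where $r_C=\Pr[C\in\mathcal C\mid A_\theta]$. Summing the squared jumps of the martingale $\mathbb E[g\mid A_\theta]$ gives

$$-v'(\theta)=\frac1{1-\theta}\,\mathbb E\sum_{C:\,r_C>0}\frac{\operatorname{Cov}(g,1_{C\in\mathcal C}\mid A_\theta)^2}{r_C}\le\frac{2v(\theta)}{1-\theta}.$$

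The inequality follows from Lemma 1(1), inequality (1), and Cauchy–Schwarz, with coefficients $a_C=\operatorname{Cov}(g,1_{C\in\mathcal C}\mid A_\theta)/r_C$. Hence the Dirichlet form $v(1-\delta)$ is at least $\delta^2\operatorname{Var}g$.

**Simulation.** Suppose the initial law is at most $3\mu_\lambda$. Then all later laws satisfy the same bound, and after $T=\lceil\delta^{-2}\ln(1/\delta)\rceil$ steps the distance to $\mu_\lambda$ is $O(\delta)$.

At stationarity, the number of new cycles has the same law as the number of released cycles. So each step creates three or more cycles with probability at most $3(n\delta)^3$. Using the sampler for at most two new cycles throughout thus adds error $O(n^3\delta\ln(1/\delta))$. An inverse-polynomial $\delta$ makes this as small as required.

Finally, choose an exponentially small $\lambda_0$ such that $\lambda_02^{Ln}$ is negligible. Then $Z_{\lambda_0}/Z_0$ is close to $1$, and $\mu_{\lambda_0}$ is close to the unit mass at $\emptyset$. Raise $\lambda$ to $1$ in polynomially many steps of ratio at most $1+1/n$.

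For consecutive values $\lambda<\lambda'$, we have $\mu_\lambda\le3\mu_{\lambda'}$. So a sample for one value initializes the chain for the next, and the sampling errors add up. Each ratio

$$Z_{\lambda'}/Z_\lambda=\mathbb E_{\mu_\lambda}(\lambda'/\lambda)^{|\mathcal C|}$$

is the mean of a variable in $[1,3]$, and is estimated from independent runs. Multiplying these estimates by that of $Z_0$ gives an FPRAS for $Z_1$. □
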